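# Mixtures of nonparametric autoregressions with prescribed stationarity regions

Claude

*Autonomous unpublished manuscript*

A stable autoregression mixed with an explosive one of at most linear growth remains stationary if the probability $p$ of the explosive regime is below a known threshold. We show that above this threshold only topological restrictions remain. Let the stable regime be $x\mapsto ax$, $0<a<1$, and let $b>1$ be such that $\log b/\log(1/a)$ is rational with reduced numerator at least 2. Let the innovations have finite variance and a positive continuous density. Given an $F_\sigma$ set $F$ inside a $G_\delta$ set $G$ above the threshold, we construct a smooth explosive regime with bounded derivative and growth constant $b$. Above the threshold, the resulting mixture has a stationary solution exactly for $p\in F$ and is recurrent exactly for $p\in G$. No other pairs of sets occur. Recurrence also marks the limit of estimation. With fourth moments, the usual identification condition and a data-driven bandwidth, it makes the local quasi maximum likelihood estimate strongly consistent. Without it, no estimate is consistent.

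**Keywords:** nonparametric autoregression; mixture; explosive regime; stationarity; recurrence; local likelihood

**AMS Subject Classification:** 62M10; 60J05; 62G08

## 1. Introduction

We study autoregressions of order 1 whose dynamics are drawn afresh at each time from $M$ regimes:

$$Y_t=m_{Z_t}(Y_{t-1})+\sigma\varepsilon_t. \tag{1}$$

Here $m_1,\dots,m_M$ are continuous, $\sigma>0$, and the states $Z_t$ are i.i.d. with $\mathrm{pr}(Z_t=k)=\pi_k$. The states, the innovations and $Y_0$ are independent. Throughout, we assume:

**(E)** The $\varepsilon_t$ are i.i.d. with mean 0, variance 1 and a positive continuous density.

Franke, Stockis, Tadjuidje-Kamgaing and Li (2011) introduced local quasi maximum likelihood estimates for this model and proved consistency for stationary, $\alpha$-mixing data. They pointed out that explosive regimes are admissible if their probabilities are small enough. We ask how far the dependence assumptions can be relaxed, and whether rarity of the explosive regime is really what decides them.

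Under (E), the chain (1) is either *recurrent* or *transient*. In the first case it almost surely visits every set of positive Lebesgue measure infinitely often. In the second case $|Y_t|\to\infty$ almost surely. For $M=2$, write $p=\pi_2$. The *stationarity region* of $(m_1,m_2)$ is the set of $p$ for which (1) has a strictly stationary solution. The *recurrence region* is defined analogously. Suppose that

$$\limsup_{|x|\to\infty}\frac{|m_1(x)|}{|x|}\le a,\qquad \limsup_{|x|\to\infty}\frac{|m_2(x)|}{|x|}\le b,\qquad 0<a<1<b. \tag{2}$$

Then the mixture is geometrically ergodic whenever $(1-p)\log a+p\log b<0$, that is, for

$$p<p^*=\frac{\log(1/a)}{\log(b/a)}.$$

Sufficient conditions of this kind are due to Yao and Attali (2000) and, for a wider model class, to Stockis et al. (2010). For linear regimes with slopes $a$ and $b$, the condition is also necessary; compare Brandt (1986) and Bougerol and Picard (1992). One might therefore expect that a nonlinear $m_2$ only moves the threshold.

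Our main result, Theorem A.6, shows that this is not so. It requires:

**(G)** $a=A^{-r}$ and $b=A^n$ for some $A>1$ and coprime integers $r\ge1$, $n\ge2$.

Let $m_1(x)=ax$ and $F\subseteq G\subseteq(p^*,1)$. Suppose that $F$ is a countable union of closed sets ($F_\sigma$) and $G$ is a countable intersection of open sets ($G_\delta$). We construct $m_2\in C^\infty$, with bounded derivative and satisfying (2), such that *within $(p^*,1)$ the stationarity region is $F$ and the recurrence region is $G$*. Conversely, the two regions are always of these types. Under (G), this determines all possible pairs of regions above the threshold. For arbitrary $a$ and $b$, the regions can be prescribed on $(p^*+\delta,1)$ for any $\delta>0$.

Non-monotone effects of switching are known in other models. The closest result we know is by Lawley, Mattingly and Reed (2014). They construct switched linear differential equations in higher dimensions with arbitrarily many changes between stability and instability as the switching rate varies. For related effects in reaction networks, compare Cappelletti, Howells and Xu (2025). Here the process is scalar, one regime is an ordinary stable AR(1) process, and the possible regions are identified exactly.

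Section 2 explains why recurrence is the relevant property for estimation. Section 3 describes the construction, and Section 4 gives examples. The formal statements and all proofs are in the appendix.

## 2. Local estimates without stationarity

Fix $x$ and let $\vartheta=(\pi_1,\dots,\pi_{M-1},\mu_1,\dots,\mu_M,\sigma)$. With $\varphi$ the standard normal density, the estimate $\hat\vartheta_N$ of Franke et al. (2011) maximises

$$\sum_{t=1}^N K\Big(\frac{x-Y_{t-1}}h\Big)\rho(Y_t,\vartheta),\qquad \rho(y,\vartheta)=\log\sum_{k=1}^M\frac{\pi_k}{\sigma}\varphi\Big(\frac{y-\mu_k}\sigma\Big). \tag{3}$$

We take a bounded probability density $K$ with compact support and choose the bandwidth from the data:

$$h=1/j_N,\qquad j_N=\max\{j\le N:\ W_{Nj}\ge j^2\},\qquad W_{Nj}=\sum_{t=1}^NK\big(j(x-Y_{t-1})\big), \tag{4}$$

with $j_N=1$ if the set is empty.

Theorem A.7 shows that $\hat\vartheta_N$ is strongly consistent for every recurrent mixture with $E\varepsilon_t^4<\infty$ that satisfies the identification condition of Franke et al. (2011, Theorem A.3). Neither stationarity nor mixing is needed. This part follows the line of Karlsen and Tjøstheim (2001) and Sancetta (2009), who treat local smoothers for recurrent chains.

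No further relaxation of the dependence assumptions is possible. If the mixture is transient, no estimate is consistent both for it and for a perturbation that changes the values of the $m_k$ near $x$. The recurrence region is thus the set of state probabilities for which local estimation can succeed.

## 3. The construction

Assume (G), so that $p^*=r/(r+n)$. We call $u=\log_Ax$ the *height* of $x>0$ and $u$ modulo 1 its *phase*. By $\|u\|$ we denote the distance from $u$ to the nearest integer.

For large $x$, regime 1 lowers the height by $r$. Regime 2 will raise it by almost exactly $n$. The mean gain per step, and the number of steps in regime 2 per unit of height gained, are therefore

$$\mu=\mu(p)=np-r(1-p),\qquad \gamma(p)=p/\mu(p).$$

On $(p^*,1]$, both are positive and $\gamma$ is strictly decreasing. The linear maps $ax$ and $bx$ preserve the phase. A small perturbation of $bx$ therefore moves the phase at a speed proportional to $\gamma(p)$. In this way the process records its own state probability, and we use the record to decide whether it is sent back to the origin.

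Put $H_l=l(l-1)/2$ and call $[H_l,H_{l+1})$ the $l$th *block*. It has length $l$. Given integers $L_1<L_2<\cdots$, the blocks with $L_i\le l<L_{i+1}$ form the $i$th *epoch*. To each epoch belongs a smooth function $V_i(s,\theta)$ which has period 1 in $\theta$ and vanishes for $s\notin[1/4,3/4]$. On block $l$ of epoch $i$, let

$$g(u)=\frac1l\,V_i\Big(\frac{u-H_l}{l},\,u\Big),$$

and let $g=0$ below $H_{L_1}$.

Choose smooth functions $\omega,\chi:\mathbb R\to[0,1]$ as follows. The function $\omega$ equals 0 on $[0.4,0.6]$ and 1 outside $(0.3,0.7)$. The function $\chi$ equals 0 on $(-\infty,x_0]$ and 1 on $[2x_0,\infty)$, where $x_0=1+2\sigma/\sqrt{1-a^2}$. We set $m_2(x)=0$ for $x\le0$ and

$$m_2(x)=bx\,\chi(x)\,A^{g(u)}\prod_{l\ge L_1}\omega(u-H_l),\qquad x=A^u. \tag{5}$$

We call the interval of heights $(H_l+0.3,H_l+0.7)$ the $l$th *trap*. If regime 2 acts near its centre, the process restarts. A path with phase near 0 never meets a trap.

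Across a block, the phase approximately solves

$$\theta'(s)=\gamma(p)\,V_i(s,\theta(s)),\qquad 0\le s\le1. \tag{6}$$

We choose $V_i$ so that the phase ends near $1/2$ for $p$ in a compact set $R_i$, and near 0 for $p$ in a disjoint compact set $S_i$. Each block thus tests $R_i$ against $S_i$, and the sequence of these tests encodes $F$ and $G$.

## 4. Examples

Let $m_1(x)=x/2$ and $b=4$, so that $p^*=1/3$. All the following mixtures are geometrically ergodic for $p<1/3$.

### 4.1. *A rarer explosive regime can destroy stationarity*

Take $F=G=[0.8,0.9]$. If the explosive regime is active 85% of the time, there is a stationary solution whose mixing coefficients decay faster than any power. If it is active only half of the time, then $|Y_t|\to\infty$.

### 4.2. *Rational and irrational state probabilities*

Let $F$ be the set of rationals in $(1/3,1)$, and let $G\supseteq F$ be a $G_\delta$ set of Lebesgue measure 0. The mixture has a stationary solution for every rational $p\in(1/3,1)$ and is transient for almost every $p$ in that interval.

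Next, let $F=\emptyset$ and let $G$ be the set of irrationals in $(1/3,1)$. Take normal innovations and a point $x$ with $m_1(x)\ne m_2(x)$. For irrational $p>1/3$, the estimate (3), (4) over a small neighbourhood of the true parameter is strongly consistent. For rational $p>1/3$, consistent estimation is impossible in the sense of Section 2.

By Baire's theorem, the irrationals in an interval are not an $F_\sigma$ set. They can therefore be a recurrence region but never a stationarity region.

### 4.3. *Other growth constants*

For any $0<a<1<b$, there are numbers $b'\le b$ arbitrarily close to $b$ such that $a$ and $b'$ satisfy (G). Applying Theorem A.6 with $b'$ prescribes both regions on $(p^*+\delta,1)$, for any $\delta>0$, while (2) still holds.

## 5. Conclusion

Consistency of local quasi maximum likelihood estimates in model (1) extends from stationary mixing processes to recurrent ones, and no further. A sufficiently rare explosive regime guarantees recurrence. Beyond the classical threshold, however, stationarity or recurrence at one state probability implies nothing about another, even if one regime is linear and the other is smooth with bounded derivative.

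We make no claim at $p=p^*$, and without (G) we lose an arbitrarily short interval above $p^*$. It is also open whether the construction is possible with $|m_2'|\le b$, and whether geometric mixing can be prescribed as well.

## Appendix

Under (E), the chain (1) is Feller, Lebesgue irreducible and aperiodic, and compact sets are small. We use the following facts from Meyn and Tweedie (2009, Chapters 8–13).

- The expected number of visits to $[-1,1]$ is infinite in the recurrent case and finite in the transient case.
- Since the transition laws have densities, recurrence implies Harris recurrence.
- If an invariant probability exists, the chain is recurrent and its laws converge to that probability.
- If none exists, the Cesàro means of the laws tend to 0 on compact sets.

### A.1. *Restrictions on the regions*

**Proposition A.1** *Let $M=2$. The stationarity region is an $F_\sigma$ set, the recurrence region is a $G_\delta$ set, and the first is contained in the second. Under (2), the chain is geometrically ergodic for $p<p^*$.*

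*Proof* The function $q_t(p)=\mathrm{pr}(|Y_t|\le1\mid Y_0=0)$ is a polynomial in $p$. By the facts above, the stationarity region and the recurrence region are, respectively,

$$\bigcup_{k}\bigcap_{N\ge k}\Big\{p:\ \frac1N\sum_{t\le N}q_t(p)\ge\frac1k\Big\}\qquad\text{and}\qquad\bigcap_k\bigcup_N\Big\{p:\ \sum_{t\le N}q_t(p)>k\Big\}.$$

This proves the first assertion.

For $p<p^*$, choose $s\in(0,1)$ with $(1-p)a^s+pb^s<1$. Then $v(x)=1+|x|^s$ satisfies $E\{v(Y_1)\mid Y_0=x\}\le\lambda v(x)+C$ for some $\lambda<1$. This drift condition implies geometric ergodicity (Meyn and Tweedie 2009, Theorem 15.0.1). ■

### A.2. *Two deterministic auxiliary results*

From here to the end of Section A.4, we assume (G) and write $I=(p^*,1)$. The idea of separating $F_\sigma$ sets by tests that are eventually correct goes back to Cover (1973) and Dembo and Peres (1994). We need a version that also controls the points outside both sets.

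**Lemma A.2** *Let $F\subseteq G\subseteq I$, where $F$ is $F_\sigma$ and $G$ is $G_\delta$. There are compact sets $R_i,S_i\subset I$ with $R_i\cap S_i=\emptyset$ such that, for $p\in I$:*

*(a) if $p\in F$, then $p\in R_i$ for all large $i$; otherwise $p\in S_i$ infinitely often;*

*(b) if $p\notin G$, then $p\in S_i$ for all large $i$; otherwise $p\in R_i$ infinitely often.*

*Proof* Write $F=\bigcup F_j$ and $I\setminus G=\bigcup F'_j$ as increasing unions of compact sets.

For each $j$, cover the open set $I\setminus F_j$ by countably many compact intervals $B$. Choose them with open neighbourhoods $O\subseteq I\setminus F_j$ such that every point lies in only finitely many of the $O$. List the pairs obtained for all $j$ in one sequence $(B_i,O_i)$. A point of $I\setminus F$ lies in infinitely many $B_i$. A point of $F_k$ lies in no $O$ coming from $j\ge k$, and hence in only finitely many $O_i$.

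Construct $(B_i',O_i')$ in the same way from the $F_j'$, and set

$$R_{2i-1}=F_i\setminus O_i,\quad S_{2i-1}=F_i'\cup B_i,\qquad R_{2i}=F_i\cup B_i',\quad S_{2i}=F_i'\setminus O_i'.$$

Each pair is disjoint because $F_i\cap F_i'=\emptyset$, $B_i\subset O_i$ and $B_i'\subset O_i'$. Both (a) and (b) follow. ■

**Lemma A.3** *Let $R,S$ be disjoint compact subsets of $(p^*,1]$. There is a smooth function $V(s,\theta)$, of period 1 in $\theta$ and vanishing for $s\notin[1/4,3/4]$, with the following property. Every solution of $\theta'=\gamma(p)V(s,\theta)$ with $\|\theta(0)\|\le0.45$ satisfies*

$$\|\theta(1)-\tfrac12\|\le0.01\ \text{ if }p\in R,\qquad \|\theta(1)\|\le0.01\ \text{ if }p\in S.$$

*Proof* Choose $\kappa>0$ such that the disjoint compact sets $\kappa\gamma(R)$ and $\kappa\gamma(S)$ lie in $(0,1/2)$. There are points $\alpha_1,\dots,\alpha_J\in(0,1/2)$ outside both sets such that $\#\{j:\alpha_j<\kappa\gamma(p)\}$ is odd on $R$ and even on $S$. Take $\delta\in(0,0.01)$ such that both sets have distance more than $2\delta$ from $\{0,1/2,\alpha_1,\dots,\alpha_J\}$.

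We run a finite sequence of autonomous fields, each multiplied by $\gamma(p)$. The durations can be chosen uniformly in $p\in R\cup S$, since $\gamma$ is bounded away from 0.

First run $-\sin2\pi\theta$ until every initial value with $\|\theta\|\le0.45$ is within $\delta$ of an integer. Then, for $j=1,\dots,J$, run the constant field $\kappa$ for unit time, followed by

$$-\sin(2\pi\theta)\,\sin\big(2\pi(\alpha_j-\theta)\big)$$

for a long time. This last field has period $1/2$. It is negative on $(0,\alpha_j)$ and positive on $(\alpha_j,1/2)$.

Consider a point within $\delta$ of $k/2$, $k\in\mathbb Z$. The constant field moves it to within $\delta$ of $k/2+\kappa\gamma(p)$. The second field then brings it within $\delta$ of $k/2$ if $\kappa\gamma(p)<\alpha_j$, and within $\delta$ of $(k+1)/2$ otherwise. The final phase is therefore within $\delta$ of $\frac12\#\{j:\alpha_j<\kappa\gamma(p)\}$ modulo 1.

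To obtain $V$, multiply the fields by smooth nonnegative bumps in $s$ and add them. The bumps have consecutive disjoint supports in $[1/4,3/4]$, and their integrals are the chosen durations. ■

### A.3. *Passage through one block*

Let $U_t=\log_AY_t$. Let $B_t$ be the number of $s\le t$ with $Z_s=2$, and put $\Lambda_t=nB_t-r(t-B_t)$. This is an integer-valued random walk with drift $\mu$.

When considering block $l$, we call an innovation *small* if $\sigma|\varepsilon_t|\le A^l$. By Chebyshev's inequality, this fails with probability at most $\sigma^2A^{-2l}$. Since $H_l$ grows quadratically, for large $l$ a small innovation changes a height above $H_l-2l$ by at most $l^{-3}$.

The *free process* of block $l$ is (1) with $m_1(x)=ax$ and with second regime

$$x=A^u\ \longmapsto\ bx\,A^{V((u-H_l)/l,\,u)/l}.$$

It has no traps. The next lemma is a fluid limit in the sense of Kurtz (1970).

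**Lemma A.4** *Let $V$ be as in Lemma A.3 and let $Q\subset(p^*,1]$ be compact. Start the free process at $U_0\in[H_l,H_l+n+2]$, and let $T$ be the first time with $U_t\ge H_{l+1}$. Let $\theta(\cdot)$ solve $\theta'=\gamma(p)V(s,\theta)$ with $\theta(0)=U_0$. There is $L(V,Q)$ such that, for $l\ge L(V,Q)$ and $p\in Q$, the following hold together with probability at least $1-l^{-2}$:*

*(i) $T\le2l/\mu$, all innovations up to time $T$ are small, and $H_l-l/5<U_t\le H_{l+1}+n+2$ for $t\le T$;*

*(ii) $\|U_t-U_0\|\le0.01$ for all $t\le T$ with $U_t\le H_l+1$;*

*(iii) $\|U_T-\theta(1)\|\le0.01$.*

*Proof* All $O$-terms are uniform in $p\in Q$ and in $U_0$. Consider the event that, for all $t\le2l/\mu$, the innovation $\varepsilon_t$ is small and $|B_t-pt|\le l^{2/3}$. By Hoeffding's inequality, its complement has probability at most

$$(2l/\mu)\big\{2\exp(-\mu l^{1/3})+\sigma^2A^{-2l}\big\},$$

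which is at most $l^{-2}$ for large $l$. We work on this event.

Put $\theta_t=U_t-\Lambda_t$, which equals $U_t$ modulo 1. As long as the heights exceed $H_l-l$,

$$\theta_t-\theta_{t-1}=\frac{1\{Z_t=2\}}{l}\,V\Big(\frac{U_{t-1}-H_l}l,\theta_{t-1}\Big)+e_t,\qquad|e_t|\le l^{-3}.$$

By induction, $\theta_t-\theta_0=O(1)$ and

$$U_t=H_l+\mu t+O(l^{2/3}),\qquad t\le2l/\mu. \tag{A1}$$

A single step raises the height by at most $n+2$, so (i) follows.

By (A1), replacing the first argument of $V$ by $\mu(t-1)/l$ causes a total error $O(l^{-1/3})$. The sequence $V(\mu(t-1)/l,\theta_{t-1})$ has increments $O(1/l)$. Summation by parts therefore lets us replace $1\{Z_t=2\}$ by $p$, again with total error $O(l^{-1/3})$. Hence

$$\theta_t=\theta_0+\frac\mu l\sum_{s<t}\gamma(p)\,V(\mu s/l,\theta_s)+O(l^{-1/3}).$$

This is a perturbed Euler scheme, and Gronwall's inequality gives $\theta_t=\theta(\mu t/l)+O(l^{-1/3})$.

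If $U_t\le H_l+1$, then $\mu t/l<1/4$ by (A1). Likewise, $\mu T/l>3/4$. Since $\theta(\cdot)$ is constant before $1/4$ and after $3/4$, we obtain (ii) and (iii). ■

We now complete the definition (5). Take $R_i,S_i$ from Lemma A.2, and let $V_i$ be given by Lemma A.3 for the pair $R_i$, $S_i\cup\{1\}$. Choose $L_1\ge5$ so large that $\chi=1$ at all heights above $H_{L_1}-L_1$. Choose the $L_i$ recursively so that

$$L_i\ge L(V_i,R_i\cup S_i\cup\{1\}),\qquad L_i\ge i\,\sup\big(|V_i|+|\partial_sV_i|+|\partial_\theta V_i|\big), \tag{A2}$$

$$L_{i+1}\ge L_i^2,\qquad c_i\,(L_{i+1}-L_i)\ge i. \tag{A3}$$

Here $c_i>0$ is the probability that $\sigma\varepsilon_0$ is positive with height in $[H_{L_i},H_{L_i}+0.1]$. It depends only on $L_i$ and the law of $\sigma\varepsilon_0$, so the recursion is well defined.

By (A2), $|g|\le1/i$ and $|g'|\le1/i$ in epoch $i$. Consequently $m_2$ is smooth with bounded derivative, $0\le m_2(x)\le bA|x|$, and $\limsup_{|x|\to\infty}m_2(x)/|x|=b$. Also, $g$ vanishes within distance $l/5$ of $H_l$. On heights in $(H_l-l/5,H_{l+1})$ outside the $l$th trap, $m_2$ therefore agrees with the second regime of the free process.

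Define the regeneration time

$$\tau=\min\{t\ge1:\ Z_t=2,\ m_2(Y_{t-1})=0\}.$$

**Lemma A.5** *Let block $l$ belong to epoch $i$.*

*(a) Let $p\in S_i\cup\{1\}$, $U_0\in[H_l,H_l+n+2]$ and $\|U_0\|\le0.1$. With probability at least $1-l^{-2}$, the process reaches, before time $\tau$, a height $u\in[H_{l+1},H_{l+1}+n+2]$ with $\|u\|\le0.1$.*

*(b) For each $p\in I$ there are $c,C,l_0>0$ with the following property. If $l\ge l_0$ and $p\in R_i$, then $\mathrm{pr}(\tau\le Cl)\ge c$ for every initial height in $[H_{l-1}+1,H_l+1)$.*

*Proof* (a) On the event of Lemma A.4, property (ii) shows that the free process avoids the $l$th trap. It thus coincides with the actual process up to time $T$, and there is no regeneration. By (iii) and Lemma A.3, $\|U_T\|\le0.02$.

(b) Below, all constants may depend on $p$, and $l$ is large. The event

$$\Gamma=\{\Lambda_t\ge\mu t/2\text{ for all }t\}$$

has positive probability, since $\Lambda_t-\mu t/2$ is a random walk with positive drift. For large $l$, we have $|g|+l^{-3}\le\mu/4$ at all heights above $H_{l-1}$. On $\Gamma$, as long as the innovations are small and no trap has been met, it follows that

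$$U_t-U_0\ge\mu t/4. \tag{A4}$$

We describe four moves. Each takes $O(l)$ steps and succeeds with probability bounded away from 0.

*Move 1.* Let $U_0\in[H_{l-1}+1,H_l)$. There is no trap in this interval. By (A4), the process reaches $[H_l,H_l+n+2]$.

*Move 2.* Let $U_0\in[H_l,H_l+n+2]$ and $\|U_0-1/2\|\le0.07$. Since $r$ and $n$ are coprime, there are bounded integers $j,k\ge0$ with $\lfloor U_0\rfloor-rj+nk=H_l$. Prescribe $j$ steps in regime 1, followed by $k+1$ steps in regime 2, all with small innovations. The first $k$ applications of $m_2$ occur below the trap, where $g=0$. The last one occurs within $0.08$ of $H_l+1/2$, where $m_2=0$. Hence the process regenerates.

*Move 3.* Let $U_0\in[H_l,H_l+n+2]$ and $\|U_0\|<0.43$. Since $n\ge2$ is coprime to $r$, there is a bounded $j$ such that $\lfloor U_0\rfloor-rj$ is less than $H_l$ and not congruent to $H_l$ modulo $n$. Let $k$ be minimal with $\lfloor U_0\rfloor-rj+nk>H_l$. Prescribe $j$ steps in regime 1 and then $k$ steps in regime 2, all with small innovations. The process jumps over the trap. It arrives at a height $u\in[H_l+0.9,H_l+n+2]$ with $\|u\|\le0.45$.

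*Move 4.* Start from such a height, and intersect $\Gamma$ with the event of Lemma A.4. The intersection has probability at least $\mathrm{pr}(\Gamma)-l^{-2}$. By (A4), the process does not return to the $l$th trap, so it coincides with the free process up to time $T$. Since $p\in R_i$, it arrives in $[H_{l+1},H_{l+1}+n+2]$ with $\|U_T-1/2\|\le0.02$.

Apply Move 1 if necessary. Then apply either Move 2, or Moves 3 and 4 followed by Move 2 for block $l+1$. The strong Markov property gives the assertion. ■

### A.4. *The regions of the constructed mixture*

**Theorem A.6** *Assume (E) and (G), and fix $\sigma>0$. Let $F\subseteq G\subseteq(p^*,1)$, where $F$ is $F_\sigma$ and $G$ is $G_\delta$. Let $m_1(x)=ax$. There is $m_2\in C^\infty(\mathbb R)$, with bounded derivative and $\limsup_{|x|\to\infty}|m_2(x)|/|x|=b$, such that for $p\in(p^*,1)$:*

*(a) the mixture (1) has a strictly stationary solution if and only if $p\in F$, and its $\alpha$-mixing coefficients are then $O(t^{-k})$ for every $k$;*

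*(b) the mixture is recurrent if and only if $p\in G$.*

*The second regime on its own, that is, the case $p=1$, is transient.*

*Proof* Take $m_2$ as constructed above. The chain $(Y_{t-1},Z_t)$ has the atom $\{(y,2):m_2(y)=0\}$, and $Y_\tau=\sigma\varepsilon_\tau$. Start with $Y_0=\sigma\varepsilon_0$, so that $\tau$ is the return time to the atom. Then (1) is recurrent if and only if $\tau<\infty$ almost surely. By Kac's theorem, it has a stationary solution if and only if $E\tau<\infty$ (Meyn and Tweedie 2009, Theorem 10.2.2).

We first record a crude bound for $p<1$. Let $y\le A^H$ with $H\ge0$, and put $k=\lceil H/r\rceil$. After $k$ steps in regime 1, the process is at most 1 plus a centred variable of variance at most $\sigma^2/(1-a^2)$. With probability at least $1/2$, it is thus below $x_0$. Therefore

$$\mathrm{pr}(\tau\le k+1\mid Y_0=y)\ge p(1-p)^k/2. \tag{A5}$$

*Case $p\notin G$ or $p=1$.* By Lemma A.2, $p\in S_j\cup\{1\}$ for all $j$ from some $i$ on. With probability $c_i$, the initial height lies in $[H_{L_i},H_{L_i}+0.1]$. Apply Lemma A.5(a) to all subsequent blocks. Since $\sum_{l\ge5}l^{-2}<1/2$, we obtain $\mathrm{pr}(\tau=\infty)\ge c_i/2>0$. The chain is transient.

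*Case $p\notin F$.* Now $p\in S_i$ for infinitely many $i$. For each such $i$, the same argument shows that the process crosses all of epoch $i$ before time $\tau$ with probability at least $c_i/2$. Each block takes at least one step. By (A3),

$$E\tau\ge c_i(L_{i+1}-L_i)/2\ge i/2.$$

Hence $E\tau=\infty$.

*Case $p\in G$.* Let $i\to\infty$ along indices with $p\in R_i$. Put $H=H_{L_i}$ and $H'=H_{L_{i+1}-1}$. Then $H'/H\to\infty$ by (A3). Let $T_i$ be the first $t\ge0$ with $Y_t\ge A^H$. Repeated use of (A5) gives $E\min(\tau,T_i)\le e^{CH}$.

Before time $T_i$, both autoregression functions are at most $bA^{H+1}\le A^{H'}/2$ along the path. A jump beyond $A^{H'}$ therefore requires an innovation with $\sigma\varepsilon_t\ge A^{H'}/2$, and

$$\mathrm{pr}(T_i<\tau,\ Y_{T_i}\ge A^{H'})\le4\sigma^2(1+e^{CH})A^{-2H'}\longrightarrow0.$$

If instead the height at time $T_i$ lies in $[H,H')$, then Lemma A.5(b) applies with a block of epoch $i$. On $\{\tau=\infty\}$, the time $T_i$ is almost surely finite. Thus

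$$\mathrm{pr}(\tau=\infty)\le(1-c)\,\mathrm{pr}(T_i<\tau)+o(1).$$

Since $T_i\to\infty$ almost surely, we have $\limsup_i\mathrm{pr}(T_i<\tau)\le\mathrm{pr}(\tau=\infty)$. It follows that $\mathrm{pr}(\tau=\infty)=0$.

*Case $p\in F$.* Now $p\in R_i$ for all large $i$, so Lemma A.5(b) applies at every sufficiently large height. At smaller values we use (A5). As $H_l\sim l^2/2$, there are constants $c,C>0$ such that

$$\mathrm{pr}(\tau\le C\sqrt u\mid Y_0=y)\ge c\qquad\text{for all }u\ge1,\ y\le A^u.$$

Moreover, $\max_{s\le t}|Y_s|\le(bA)^t\sigma\sum_{s=0}^t|\varepsilon_s|$. This bound exceeds $(2bA)^t$ with probability at most $\sigma(t+1)2^{-t}$.

Divide $[0,t]$ into stretches of length a sufficiently large multiple of $\sqrt t$. Each stretch that starts below $(2bA)^t$ contains a regeneration with conditional probability at least $c$. For some $c'>0$, we get

$$\mathrm{pr}(\tau>t)\le\sigma(t+1)2^{-t}+(1-c)^{\lfloor c'\sqrt t\rfloor}.$$

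Thus $\tau$ has moments of all orders, and a stationary solution exists.

It remains to bound the mixing coefficients in this last case. The stationary delay of the renewal process of regenerations also has moments of all orders, and $\mathrm{pr}(\tau=1)>0$. The first common renewal time $T^*$ of two independent stationary copies then has moments of all orders (Lindvall 1992, Section II.4).

The $\beta$-mixing coefficient of a stationary Markov chain is the mean total variation distance between its $t$-step transition law and its invariant law (Davydov 1973). For the chain $(Y_{t-1},Z_t)$, the coupling inequality bounds it by $\mathrm{pr}(T^*\ge t)$. This bound also holds for the $\alpha$-mixing coefficient of $(Y_t)$. ■

### A.5. *Consistency and its failure*

Let $M$ and the law of $Y_0$ be arbitrary. Let $\vartheta_0$ be the true parameter at $x$, with $\mu_k=m_k(x)$. Let $\Theta_0\ni\vartheta_0$ be a compact parameter set on which $\sigma$ and all $\pi_k$ are positive.

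**Theorem A.7** *Assume (E).*

*(a) Let (1) be recurrent and $E\varepsilon_t^4<\infty$. Suppose that $E\{\rho(Y_1,\vartheta)\mid Y_0=x\}$ has its unique maximum over $\Theta_0$ at $\vartheta_0$. Then every maximiser of (3) over $\Theta_0$, with bandwidth (4), converges almost surely to $\vartheta_0$.*

*(b) Let (1) be transient, and let $\tilde m_1,\dots,\tilde m_M$ be continuous functions which agree with $m_1,\dots,m_M$ outside a compact set. Then the law of $(Y_t)_{t\ge0}$ is absolutely continuous with respect to its law when the $m_k$ are replaced by the $\tilde m_k$. In particular, if the sets $\{m_k(x):k\le M\}$ and $\{\tilde m_k(x):k\le M\}$ differ, no estimate of this set is consistent in both models.*

*Proof* (a) Recurrence gives $W_{Nj}\to\infty$ for every $j$, so $j_N\to\infty$ almost surely. Let $\psi$ be continuous with $|\psi(y)|\le C(1+y^2)$. The function $\bar\psi(y)=E\{\psi(Y_1)\mid Y_0=y\}$ is continuous. The martingale

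$$D_{Nj}=\sum_{t\le N}K\big(j(x-Y_{t-1})\big)\{\psi(Y_t)-\bar\psi(Y_{t-1})\}$$

has predictable variation at most $CW_{Nj}$, with $C$ independent of $j$.

Fix $\eta>0$ and $k\ge0$. Stop the martingale before the predictable process $W_{Nj}$ exceeds $2^{k+1}j^2$. Kolmogorov's inequality yields

$$\mathrm{pr}\big(|D_{Nj}|>\eta W_{Nj}\text{ for some }N\text{ with }2^kj^2\le W_{Nj}\le2^{k+1}j^2\big)\le\frac{C}{\eta^22^kj^2}.$$

These bounds are summable over $j$ and $k$. By the Borel–Cantelli lemma and the continuity of $\bar\psi$, the kernel average of the $\psi(Y_t)$ with bandwidth (4) converges almost surely to $\bar\psi(x)$.

Apply this to $\rho(\cdot,\vartheta)$ for a countable dense set of $\vartheta$, and to $1+y^2$. On $\Theta_0$, the function $\rho(y,\cdot)$ has a Lipschitz constant at most $C(1+y^2)$. The normalised criterion therefore converges uniformly on $\Theta_0$, almost surely. Uniqueness of the maximum gives the assertion.

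(b) Let $\Omega_T$ be the event that $Y_t$ lies outside the compact set for all $t\ge T$. The two laws of $(Y_0,\dots,Y_T)$ are equivalent, because the transition densities are positive. Given $Y_T$, the two laws of the subsequent path coincide on $\Omega_T$. Hence the two path laws are equivalent on $\Omega_T$.

By transience, $\bigcup_T\Omega_T$ has probability 1 in the original model. This proves absolute continuity. An estimate which converges in probability in the perturbed model therefore converges to the same limit in the original one. ■
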